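\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{^\top}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\fin}{\hfill$\Box$\medskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{Global small-time stabilization of the unicycle, the slider, and two classes of analytic control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The unicycle and the slider, with real-valued heading and unconstrained controls, are shown to be globally stabilizable in arbitrarily small time by continuous time-periodic feedback laws. These laws are smooth except at one point of space-time per period, and locally H\"older continuous with every exponent less than one. Lipschitz continuity is impossible. The result extends to all analytic driftless systems on $\R^N$ satisfying the Lie algebra rank condition, and to a class of analytic cascaded systems with drift, for which it is equivalent to local null controllability. The construction uses controllability Gramians, the return method, and infinitely many time scales.
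\end{abstract}

\section{Introduction}

The unicycle robot and the slider are controllable vehicles which no continuous stationary feedback law can stabilize. D'Andr\'ea-Novel, Coron and Perruquetti \cite[Theorems IV.2 and V.1]{DCP} gave explicit time-periodic laws which bring them to rest in arbitrarily small time. Their result is local, and their laws are discontinuous in time.

We remove both restrictions. For each of the two vehicles, with heading in $\R$ and unconstrained controls, and for every $T>0$, we construct a $T$-periodic feedback law $u(t,x)$ with the following properties.
\begin{itemize}
\item The origin is uniformly stable. Every solution, whatever its initial time and state, vanishes after a time at most $2T$.
\item The law is $C^\infty$ except at the points $(jT,0)$, $j\in\Z$, and is locally H\"older continuous with every exponent less than $1$.
\item At infinity it grows at most like $|x|$ times a power of $\log|x|$.
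\end{itemize}
No law with the first property is Lipschitz continuous or has linear growth.

The vehicles are instances of two general results. Theorem~\ref{th:cascade} gives all three properties for the analytic cascaded systems \eqref{cascade}, under the sole condition of local null controllability. Theorem~\ref{th:driftless} gives the first two for all analytic driftless systems on $\R^N$ satisfying the Lie algebra rank condition. Both conditions are also necessary.

Section~\ref{sec:models} presents the models, a rank condition, and earlier work. Section~\ref{sec:general} contains the general construction. The unicycle and other driftless systems are treated in Section~\ref{sec:unicycle}, and the slider in Section~\ref{sec:slider}.

\section{Models, controllability and stabilizability properties}\label{sec:models}

Let $q\in\R^2$ be the position of the vehicle, $\psi\in\R$ its heading, and $\nn(\psi):=(\cos\psi,\sin\psi)\tr$. The controls are $v$ and $w$.

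\paragraph{The unicycle robot} The controls are the longitudinal and angular velocities:
\begin{equation}\label{unicycle}
\dot q=v\,\nn(\psi),\qquad \dot\psi=w.
\end{equation}

\paragraph{The slider} The controls are the thrust and the torque, divided by the mass and the inertia respectively:
\begin{equation}\label{slider}
\ddot q=v\,\nn(\psi),\qquad \ddot\psi=w.
\end{equation}

\paragraph{Cascaded systems} Both models have the form
\begin{equation}\label{cascade}
\dot\xi=F\xi+Gw,\qquad \dot z=A(\xi,w)z+B(\xi,w)v,
\end{equation}
with state $x=(\xi,z)\in\R^d\times\R^n$ and control $u=(w,v)\in\R^m\times\R^{m'}$. All dimensions are positive. The matrices $F,G$ are constant, and $A,B$ are real analytic on a convex open neighborhood $\Omega$ of $0\in\R^d\times\R^m$. In global statements $\Omega$ is the whole space.

\subsection{Controllability properties}

Along a trajectory $(\xi,w)$ of the first equation of \eqref{cascade}, define
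\begin{equation}\label{defb}
\dot\Phi=A(\xi,w)\Phi,\quad \Phi(0)=\Id,\qquad b:=\Phi^{-1}B(\xi,w).
\end{equation}
Then $y:=\Phi^{-1}z$ solves $\dot y=b(t)v$. So the $z$-equation is controllable on $[0,t_1]$ if and only if the Gramian $\int_0^{t_1}bb\tr dt$ is invertible. Following Silverman and Meadows \cite{SM}, define analytic matrices $B_j(\xi,w_0,\dots,w_j)$ by $B_0:=B(\xi,w_0)$ and
\[
B_{j+1}:=\frac{\partial B_j}{\partial\xi}(F\xi+Gw_0)+\sum_{i=0}^j\frac{\partial B_j}{\partial w_i}w_{i+1}-A(\xi,w_0)B_j .
\]
For smooth $w$, induction gives
\begin{equation}\label{derb}
b^{(j)}=\Phi^{-1}B_j(\xi,w,\dot w,\dots,w^{(j)}).
\end{equation}
Our rank condition is the following.
\begin{itemize}
\item[(H)] The pair $(F,G)$ satisfies the Kalman condition and, for some $J\ge0$, the matrix $[B_0,\dots,B_J]$ has rank $n$ at some point $(e,w_0,\dots,w_J)$ with $(e,w_0)\in\Omega$.
\end{itemize}

\begin{lemma}\label{lem:poly}
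If the $z$-equation is controllable on $[0,t_1]$ along a trajectory in $\Omega$ whose control $w$ is a polynomial, then the second part of (H) holds.
\end{lemma}

\pf Otherwise \eqref{derb} gives $\zeta\ne0$ with $\zeta\tr b^{(j)}(0)=0$ for all $j$. Since $b$ is analytic, $\zeta\tr b\equiv0$ and the Gramian is singular. \fin

\begin{proposition}\label{prop:necessary}
Let $\Omega=\R^d\times\R^m$. Assume that \eqref{cascade} is locally null controllable, in the sense that every state near $0$ can be steered to $0$ in some finite time by a bounded measurable control. Then (H) holds.
\end{proposition}

\pf The Kalman condition follows from the null controllability of the $\xi$-equation. Call a loop a bounded control $w$ on some $[0,t_1]$ which steers $\xi$ from $0$ to $0$. Given a loop, let $\mathcal N$ be the space of the values $z(0)$ that some $v$ steers to $z(t_1)=0$. It is the range of the Gramian.

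If $\mathcal N\neq\R^n$, take a small $z_1\notin\Phi(t_1)\mathcal N$ and a control steering $(0,z_1)$ to $0$. Its $w$-component is a loop, which we append to the first one. The new space contains both $\mathcal N$ and $\Phi(t_1)^{-1}z_1$. After at most $n$ steps we get a loop with invertible Gramian.

This loop is the almost everywhere limit of uniformly bounded polynomials, and the corresponding Gramians converge. Lemma~\ref{lem:poly} concludes. \fin

\subsection{Stabilizability properties}

Both vehicles violate Brockett's condition \cite{Brockett}, so a continuous stabilizing state feedback must depend on time. The closest earlier results are of three kinds.

The first kind is global but asymptotic. Coron \cite{C92} stabilized all driftless systems satisfying the Lie algebra rank condition by smooth periodic laws. For surface vessels, global time-varying laws are given in \cite{MPN,DG}, and stationary laws in polar coordinates in \cite{PK}.

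The second kind is in small time but local. Coron \cite{C95} proved the existence of continuous periodic laws for a large class of locally controllable systems, which contains the slider. His proof uses genericity arguments and gives no H\"older exponent. The laws of \cite{DCP} are explicit and rest on homogeneity and backstepping. For general driftless systems, the recent work \cite{GHZ} obtains faster than exponential convergence of sampled solutions to a small neighborhood of the origin.

The third kind gives a settling time independent of the initial state, for the unicycle or for chained systems, by laws which are not continuous functions on the whole of space-time. These laws use switching \cite{SDM}, gains which blow up at the final time \cite{ZZHD}, or polar coordinates which are singular at the target \cite{KTK}. We know of no earlier continuous feedback law that stabilizes the slider globally in small time.

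Several ideas below are borrowed. Working along trajectories with controllable linearization is the return method \cite{C92,Cbook}; see also \cite{Sontag}. The use of a one-parameter family of such trajectories comes from \cite{C95}. The splitting into a global approximate stage and a local exact stage follows Coron and Xiang \cite{CX}. Increasing gains on infinitely many time intervals were used by Coron and Nguyen \cite{CN}. Feedback by inverse Gramians is classical \cite{Kleinman}.

\section{Global small-time stabilization}\label{sec:general}

Consider $\dot x=f(x,u)$, where $x\in\R^N$, $f$ is smooth and $f(0,0)=0$. The letters $c$ and $C$ denote positive constants which may change from line to line.

\begin{definition}\label{def:stab}
Let $T>0$. A feedback law $u(t,x)$ on $\R\times\R^N$ is a \emph{regular global $T$-stabilizer} if:
\begin{itemize}
\item[(S1)] $u(t+T,x)=u(t,x)$ and $u(t,0)=0$;
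\item[(S2)] $u$ is $C^\infty$ outside $T\Z\times\{0\}$, and locally H\"older continuous on $\R\times\R^N$ with every exponent in $(0,1)$;
\item[(S3)] for all $(s,x^0)$, the problem $\dot x=f(x,u(t,x))$, $x(s)=x^0$, has a unique maximal forward solution, which is defined on $[s,+\infty)$ and vanishes on $[s+2T,+\infty)$;
\item[(S4)] for every $\varepsilon>0$ there is $\varepsilon'>0$, independent of $s$, such that $|x(s)|<\varepsilon'$ implies $|x(t)|<\varepsilon$ for all $t\ge s$.
\end{itemize}
\end{definition}

We build such laws from two pieces.

\begin{definition}
Let $0<T_1<T$ and $r>0$.

An \emph{entrance law} is a $C^\infty$ feedback law $u^\sharp$ which vanishes if $x=0$ or $t\notin(0,T_1)$, whose closed loop is forward complete, and such that $|x(T_1)|\le r$ for every solution starting at time $0$.

A \emph{terminal law} is a compactly supported feedback law $u^\flat$ which vanishes if $x=0$ or $t\notin(T_1,T)$, is $C^\infty$ outside $(T,0)$, is H\"older continuous with every exponent in $(0,1)$, and is such that every solution with $|x(T_1)|\le r$ exists up to time $T$ and satisfies $x(T)=0$.
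\end{definition}

\begin{lemma}\label{lem:glue}
Assume that $\dot x=f(x,0)$ is forward complete. If $u^\sharp$ and $u^\flat$ are an entrance law and a terminal law for the same $(T_1,T,r)$, then the $T$-periodic law $u$ equal to $u^\sharp+u^\flat$ on $[0,T]$ is a regular global $T$-stabilizer.
\end{lemma}

\pf (S1) and (S2) are clear. The closed-loop field is continuous, and smooth on each $[jT,(j+1)T)\times\R^N$. This gives forward uniqueness. A solution blowing up at a time in $(T_1,T]$ would eventually stay outside the support of $u^\flat$ and solve $\dot x=f(x,0)$, which is impossible. So solutions are forward complete. They reach $0$ at the end of the first complete period and stay there, which is (S3).

Let $\varepsilon\in(0,1)$, let $M$ bound the field for $|x|\le1$, and take $T_2\in(0,T)$ with $M(T-T_2)<\varepsilon/2$. For $t\in[0,T_2]$ and $|x|\le1$ the field is bounded by $C|x|$. By Gronwall's lemma, solutions starting close enough to $0$ at any $s\in[0,T]$ satisfy $|x|<\varepsilon$ on $[s,T]$. Applying this on two consecutive periods gives (S4). \fin

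\subsection{Feedback laws for linear time-varying systems}

Fix a nonzero function $\rho\ge0$ in $C_c^\infty((0,1))$, and a smooth $\chi:[0,+\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,+\infty)$. For $I=[t_1,t_2]$ and a smooth system $\dot y=b(t)v$, set
\[
\rho_I(t):=\rho\Big(\frac{t-t_1}{|I|}\Big),\qquad W_I:=\int_I\rho_I\,bb\tr dt .
\]
If $W_I$ is invertible, the control $\rho_Ib\tr W_I^{-1}y_1$ steers $0$ to $y_1$.

\begin{lemma}\label{lem:gram}
Assume that $W_I$ is invertible. For $\lambda>0$ and $t\in I$ let
\begin{equation}\label{defK}
M(t):=W_I-(1-\lambda)\int_{t_1}^t\rho_I\,bb\tr ds,\qquad K_{I,\lambda}(t):=-(1-\lambda)\rho_I(t)b(t)\tr M(t)^{-1}.
\end{equation}
Then $\min(1,\lambda)W_I\le M(t)\le\max(1,\lambda)W_I$. The transition matrix of $\dot y=bK_{I,\lambda}y$ from $s$ to $t$ is $M(t)M(s)^{-1}$. In particular $y(t_2)=\lambda y(t_1)$.
\end{lemma}

\pf The integral in \eqref{defK} lies between $0$ and $W_I$. Moreover $\dot M=bK_{I,\lambda}M$, $M(t_1)=W_I$ and $M(t_2)=\lambda W_I$. \fin

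Let us apply this to $\dot\xi=F\xi+Gw$, with $y=e^{-F(t-t_1)}\xi$ and $b=e^{-F(t-t_1)}G$. By the Kalman condition and Lemma~\ref{lem:app} in the appendix, there is $\tau_0\in(0,1]$ such that
\begin{equation}\label{gramF}
W_{I'}\ge c|I'|^{2d-1}\Id\qquad\text{for all intervals }I'\subset I,\text{ if }|I|\le\tau_0 .
\end{equation}
We obtain two smooth objects, compactly supported in the interior of $I$.
\begin{itemize}
\item The gain $L_{I,\lambda}(t):=K_{I,\lambda}(t)e^{-F(t-t_1)}$. The law $w=L_{I,\lambda}\xi$ gives $\xi(t_2)=\lambda e^{F|I|}\xi(t_1)$. For $\lambda\in\{1/2,2\}$, the gain, its derivative and the closed-loop transition matrices on $I$ are bounded by $C|I|^{-C}$.
\item A control $\hat w_{I,\sigma}(t)$ which steers $\xi$ from $0$ to a given $\sigma\in\R^d$. This control and its derivative are bounded by $C|I|^{-C}|\sigma|$.
\end{itemize}

The next lemma sends the whole space into a ball by a smooth feedback law.

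\begin{lemma}\label{lem:descent}
Let $b_\eta(t)$ be smooth and bounded in $(t,\eta)\in[0,\tau]\times O$, where $O$ is an open set of parameters. Assume that $W_I(\eta)\ge c|I|^\nu\Id$ for some $\nu>0$, all $\eta\in O$ and all intervals $I\subset[0,\tau]$. For every $r>0$ there is a $C^\infty$ map $V(t,\eta,y)$, vanishing for $t\notin(0,\tau)$, such that:
\begin{itemize}
\item[(i)] $|V(t,\eta,y)|\le C|y|\log^C(2+|y|)$;
\item[(ii)] for every $\eta\in O$ and every constant $\kappa\in[0,1]$, the equation $\dot y=\kappa\, b_\eta(t)V(t,\eta,y)$ is forward complete;
\item[(iii)] if $\kappa=1$, every solution starting at time $0$ satisfies $|y(\tau)|\le r$.
\end{itemize}
\end{lemma}

\pf Let $I_k:=[\tau/(k+1),\tau/k]$. By Lemma~\ref{lem:gram}, the gain $K_{I_k,1/2}$ and its transition matrices are bounded by $Ck^C$, uniformly in $\eta$. For these constants, choose $k_0\ge2$ with $Ck^C2^{k/2+1}\le2^{k-1}$ for all $k\ge k_0$. Set
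\[
V:=\big(1-\chi(2^{-k/2}|y|)\big)K_{I_k,1/2}(t)\,y\ \text{ on }I_k\ (k\ge k_0),\qquad V:=K_{I_1,\,r2^{-k_0}}(t)\,y\ \text{ on }I_1,
\]
and $V:=0$ at all other times.

For $k\geq k_0$, the map $V$ vanishes when $t\le\tau/k$ and $|y|\le2^{k/2}$. Hence it is smooth across $t=0$, and a solution starting at a time $s\le0$ is constant up to some positive time. On $[s,\tau]$ with $s>0$, $V$ has linear growth in $y$. This proves (ii). If $t\in I_k$, $k\ge k_0$ and $V\ne0$, then $k\le2\log_2|y|$. This proves (i).

Let $\kappa=1$ and $k\ge k_0$. We claim that
\begin{equation}\label{down}
|y(\tau/(k+1))|\le2^k\quad\Longrightarrow\quad|y(\tau/k)|\le2^{k-1}.
\end{equation}
If $|y|>2^{k/2+1}$ throughout $I_k$, the law is linear along the solution and $y$ is halved. Otherwise, the law is linear after the last time in $I_k$ at which $|y|\le2^{k/2+1}$. Then $|y(\tau/k)|\le Ck^C2^{k/2+1}\le2^{k-1}$.

Given $y(0)$, take $k\ge k_0$ with $2^{k/2}\ge|y(0)|$. Then $y(\tau/k)=y(0)$ has norm at most $2^{k-1}$. Descending induction with \eqref{down} gives $|y(\tau/k_0)|\le2^{k_0-1}$, and the interval $I_1$ yields (iii). \fin

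\subsection{Terminal laws for perturbed cascaded systems}

In view of Section~\ref{sec:unicycle}, we allow remainder terms. Near $(x,u)=(0,0)$ we consider
\begin{equation}\label{pert}
\dot\xi=F\xi+Gw+g(x,u),\qquad\dot z=A(\xi,w)z+B(\xi,w)v+h(x,u),
\end{equation}
where $g$ and $h$ are locally Lipschitz and
\begin{equation}\label{rem}
|g|\le C(|z|+|v|),\qquad|h|\le C(|z|+|v|)^2 .
\end{equation}

\begin{theorem}\label{th:local}
Assume (H) and \eqref{rem}. For all $T>0$ and $\varepsilon>0$, there exist $T_1\in(0,T)$, $r>0$ and a terminal law $u^\flat$ for \eqref{pert} which is bounded by $\varepsilon$ and vanishes for $|x|\ge\varepsilon$.
\end{theorem}

We first produce small motions of $\xi$ along which $z$ is controllable. The rank condition is open, so we may assume $e\ne0$ in (H). Let $\bar w(t):=\sum_{j\le J}w_jt^j/j!$, and let $\bar\xi$ solve $\dot{\bar\xi}=F\bar\xi+G\bar w$ with $\bar\xi(0)=e$. Take $t_0>0$ such that $\bar\xi\neq0$ on $[-t_0,t_0]$, and define there
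\begin{equation}\label{defR}
R(t):=\frac{\bar w(t)\bar\xi(t)\tr}{|\bar\xi(t)|^2},\qquad\dot\Psi=(F+GR)\Psi,\quad\Psi(0)=\Id .
\end{equation}
For $\eta\in\R^d$ let $\xi_\eta:=\Psi\eta$ and $w_\eta:=R\Psi\eta$, so that $(\xi_e,w_e)=(\bar\xi,\bar w)$. Let $\Phi_\eta$ and $b_\eta$ be given by \eqref{defb} along $(\xi_\eta,w_\eta)$, and let $W_I(\eta)$ be the weighted Gramian of $b_\eta$. The maps $\Phi_\eta(t)$ and $b_\eta(t)$ are smooth in $(t,\eta)$ for $|t|\le t_0$ and $\eta$ in a fixed closed ball $D$ centered at $0$.

\begin{lemma}\label{lem:ref}
There exist an integer $p\ge2$ and $a_0>0$ such that
\begin{equation}\label{gramz}
W_I(\eta)\ge a^p|I|^{2J+1}\Id\qquad\text{if }0<a\le a_0,\quad|\eta-ae|\le3a^p,\quad I\subset[0,a^p].
\end{equation}
\end{lemma}

\pf Let $S(t,\eta):=\sum_{j\le J}b_\eta^{(j)}(t)b_\eta^{(j)}(t)\tr$. The derivatives of $w_\eta$ at $t=0$ are linear in $\eta$. By \eqref{derb} and the convexity of $\Omega$, the function $a\mapsto\det S(0,ae)$ is analytic near $[0,1]$. It is nonnegative, and positive at $a=1$ by (H). So it is at least $ca^\nu$ for small $a>0$, for some integer $\nu\ge0$.

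Let $p:=\nu+2$. For small $a$, $|\eta-ae|\le3a^p$ and $0\le t\le a^p$, we have $\det S(t,\eta)\ge ca^\nu-Ca^p$. Since $S$ is bounded, $S(t,\eta)\ge ca^\nu\Id$. As $|I|\le a^p=o(a^{\nu/2})$, Lemma~\ref{lem:app} gives $W_I(\eta)\ge ca^\nu|I|^{2J+1}\Id$. This implies \eqref{gramz} for small $a$. \fin

\noindent\textbf{Proof of Theorem~\ref{th:local}.} For a large integer $k$ set
\begin{equation}\label{scales}
\ell:=k^{-2},\qquad a:=2^{-\sqrt k},\qquad\delta:=2^{-k},\qquad Q_k:=\{|\xi|\le\delta/a,\ |z|\le\delta\}.
\end{equation}
Constants do not depend on $k$. We shall constantly use that, for all $C>0$ and $\theta>0$,
\begin{equation}\label{order}
k^Ca^\theta\to0\quad\text{and}\quad a^{-C}\delta^\theta\to0\qquad\text{as }k\to+\infty .
\end{equation}

We construct a smooth law $u^k$ on $[-3\ell,2\ell]$ which sends $Q_k$ into $Q_{k+1}$. If $z$ is not already small enough, it gives $\xi$ a very small push. A linear gain amplifies this push to $ae$. Then $z$ is contracted along the resulting motion of $\xi$, and finally $\xi$ is contracted. Separating the push from its amplification is what produces H\"older exponents close to $1$.

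\smallskip\noindent\emph{Step 1: the law $u^k$.} Let $j:=\lfloor k-(p+2)\sqrt k\rfloor$ and $\Lambda:=2^j$. For large $k$,
\begin{equation}\label{Lambda}
1\le a^{p+2}/(2\delta)\le\Lambda\le a^{p+2}/\delta .
\end{equation}
Define a smooth gain $L(t)$, equal to $0$ outside $[-2\ell,2\ell]$, as follows.
\begin{itemize}
\item Cut $[-2\ell,-\ell]$ into $j$ equal intervals $I$, and use $L_{I,2}$ on each.
\item On $[-\ell,\ell]$ let $L(t):=\chi(3|t|/\ell)R(t)$.
\item Cut $[\ell,2\ell]$ into $k$ equal intervals $I$, and use $L_{I,1/2}$ on each.
\end{itemize}
All these intervals have length at least $k^{-3}$, so $|L|+|\dot L|\le k^C$. The transition matrix $\Xi$ of $\dot\xi=(F+GL)\xi$ satisfies $\Xi(-\ell,-2\ell)=\Lambda e^{F\ell}$ and $\Xi(2\ell,\ell)=\delta e^{F\ell}$. An interval $[s,t]\subset[-3\ell,2\ell]$ covers at most two of the small intervals partially. Therefore
\begin{equation}\label{Xi}
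|\Xi(t,s)|\le k^C\Lambda,\qquad|\Xi(t,s)|\le k^C\ \text{ if }s\ge-\ell,\qquad|\Xi(0,-2\ell)^{-1}|\le C/\Lambda .
\end{equation}
The push is $\hat w:=\hat w_{[-3\ell,-2\ell],\sigma}$ with $\sigma:=\Xi(0,-2\ell)^{-1}ae$. It satisfies
\begin{equation}\label{push}
|\hat w|+|\dot{\hat w}|\le k^Ca/\Lambda\le a^{-C}\delta .
\end{equation}

Let $I_*:=[0,a^p]$, which is contained in $[0,\ell/3]$ for large $k$. Define
\[
\lambda(\eta):=1-\tfrac23\chi\big(|\eta-ae|/a^p\big),\qquad H(t,\eta):=K_{I_*,\lambda(\eta)}(t)\,\Phi_\eta(t)^{-1},
\]
where $K$ is computed from $b_\eta$. By Lemma~\ref{lem:ref}, $H$ is well defined for $t\in I_*$ and $|\eta-ae|\le3a^p$. It vanishes near the ends of $I_*$ and for $|\eta-ae|\ge2a^p$, so its extension by zero is smooth. Since $W_{I_*}(\eta)\ge a^{p(2J+2)}\Id$ and $\lambda\in[1/3,1]$, formula \eqref{defK} shows that $H$ and its first derivatives are bounded by $a^{-C}$. For $\eta\in D$ put
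\[
\mathcal A(t,\eta):=A(\xi_\eta,w_\eta)+B(\xi_\eta,w_\eta)H(t,\eta).
\]
By Lemma~\ref{lem:gram}, the transition matrix $Z_\eta$ of $\dot z=\mathcal A(t,\eta)z$ satisfies
\begin{equation}\label{Z}
|Z_\eta(t,s)|\le a^{-C}\quad(s,t\in I_*),\qquad Z_\eta(a^p,0)=\lambda(\eta)\Phi_\eta(a^p).
\end{equation}
This holds for every $\eta\in D$, because $H=0$ and $\lambda=1$ when $|\eta-ae|\ge2a^p$.

The law $u^k=(w^k,v^k)$ is
\begin{align}
w^k(t,x)&:=\chi\big(|x|/\sqrt a\big)\Big[L(t)\xi+\big(1-\chi(8|z|/\delta)\big)\hat w(t)\Big],\label{wk}\\
v^k(t,x)&:=\chi\big(|z|/\delta^{2/3}\big)\,H\big(t,\Psi(t)^{-1}\xi\big)z,\label{vk}
\end{align}
with $v^k:=0$ for $t\notin I_*$. It is smooth and vanishes at $x=0$. For large $k$ its support is a compact subset of $(-3\ell,2\ell)\times\{|x|\le2\sqrt a\}$.

\smallskip\noindent\emph{Step 2: H\"older norms.} The part of \eqref{wk} containing $L$ is bounded by $k^C\sqrt a$, and its Lipschitz constant in $(t,x)$ is at most $k^C$. By \eqref{push} and the bounds on $H$, the other part of \eqref{wk} and the map \eqref{vk} are bounded by $a^{-C}\delta^{2/3}$, with Lipschitz constants at most $a^{-C}$.

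A function bounded by $M_0$ with Lipschitz constant $M_1$ has $\alpha$-H\"older seminorm at most $(2M_0)^{1-\alpha}M_1^\alpha$. So, for every $\alpha\in(0,1)$,
\begin{equation}\label{holder}
\|u^k\|_{C^{0,\alpha}}\le k^Ca^{(1-\alpha)/2}+a^{-C}\delta^{2(1-\alpha)/3}.
\end{equation}
By \eqref{scales}, the right-hand side is summable in $k$.

\smallskip\noindent\emph{Step 3: bounds along solutions.} Let $x$ solve \eqref{pert} with $u=u^k$ and $x(-3\ell)\in Q_k$. Let $[-3\ell,t^*]$, $t^*\le2\ell$, be the largest interval on which
\begin{equation}\label{boot}
|x|\le\sqrt a,\qquad|z|\le\delta^{2/3}.
\end{equation}
The estimates of this step are made on that interval. There the first factors in \eqref{wk} and \eqref{vk} equal $1$.

Outside $I_*$ we have $v=0$, hence $|\dot z|\le C|z|$. So, before $I_*$ and after $I_*$, $|z|$ changes by a factor between $e^{-C\ell}$ and $e^{C\ell}$.

On $I_*$ we have $w=R(t)\xi$ and $|z|+|v|\le a^{-C}\delta^{2/3}$. The vector $\eta(t):=\Psi(t)^{-1}\xi(t)$ satisfies $\dot\eta=\Psi^{-1}g$. Thus $|\eta(t)-\eta_0|\le a^{-C}\delta^{2/3}$, where $\eta_0:=\xi(0)$. It follows that
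\[
\dot z=\mathcal A(t,\eta(t))z+h=\mathcal A(t,\eta_0)z+O(a^{-C}\delta^{4/3}).
\]
By Duhamel's formula, \eqref{Z} and \eqref{order},
\begin{equation}\label{zI}
z(t)=Z_{\eta_0}(t,0)z(0)+o(\delta)\qquad\text{on }I_* ,
\end{equation}
uniformly in the solution. Since $|\Phi_{\eta_0}(a^p)|=1+o(1)$, we get $|z|\le2\delta$ outside $I_*$ and $|z|+|v|\le a^{-C}\delta$ on $I_*$. Consequently
\begin{equation}\label{g}
|g|\le C\delta\ \text{ outside }I_*,\qquad|g|\le a^{-C}\delta\ \text{ on }I_* .
\end{equation}

For $\xi$, Duhamel's formula reads
\begin{equation}\label{duh}
\xi(t)=\Xi(t,-3\ell)\xi(-3\ell)+\int_{-3\ell}^t\Xi(t,s)G\big(1-\chi(8|z|/\delta)\big)\hat w\,ds+\int_{-3\ell}^t\Xi(t,s)g\,ds .
\end{equation}
We use \eqref{Lambda}--\eqref{push} and \eqref{g}. The first term is at most $k^C\Lambda\delta/a\le k^Ca^{p+1}$. The second is at most $k^Ca$. The third is at most $k^C\Lambda\delta+k^Ca^{-C}\delta\le k^Ca^{p+1}$.

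Hence $|\xi|\le k^Ca$ and $|z|\le a^{-C}\delta$. For large $k$ both inequalities in \eqref{boot} are therefore strict, and $t^*=2\ell$.

\smallskip\noindent\emph{Step 4: $x(2\ell)\in Q_{k+1}$.} By Duhamel's formula on $[\ell,2\ell]$,
\[
|\xi(2\ell)|\le C\delta|\xi(\ell)|+k^C\delta\le\delta/(2a)\le2^{-(k+1)}2^{\sqrt{k+1}} .
\]
By \eqref{Z}, \eqref{zI} and the estimate of $z$ outside $I_*$,
\begin{equation}\label{zend}
|z(2\ell)|\le\lambda(\eta_0)|z(-3\ell)|+o(\delta).
\end{equation}
If $|z(-3\ell)|\le\delta/3$, this is at most $\delta/2$ for large $k$.

Otherwise $|z|\ge\delta/4$ on $[-3\ell,-2\ell]$, so $\chi(8|z|/\delta)=0$ there. At $t=0$ the second term of \eqref{duh} is then $\Xi(0,-2\ell)\sigma=ae$. Hence $|\eta_0-ae|\le k^Ca^{p+1}\le a^p$ and $\lambda(\eta_0)=1/3$. Again \eqref{zend} gives $|z(2\ell)|\le\delta/2$.

\smallskip\noindent\emph{Step 5: concatenation.} Let $s_k:=T-5\sum_{i\ge k}i^{-2}$. For $k_0$ large, set $T_1:=s_{k_0}>0$, $r:=2^{-k_0}$ and
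\[
u^\flat(t,x):=\sum_{k\ge k_0}u^k(t-s_k-3k^{-2},x).
\]
The $k$-th term acts during $(s_k,s_{k+1})$, and the supports shrink to the point $(T,0)$. So $u^\flat$ is smooth elsewhere. By \eqref{holder} the series converges in every $C^{0,\alpha}$. For $k_0$ large, $u^\flat$ is bounded by $\varepsilon$ and vanishes for $|x|\ge\varepsilon$.

If $|x(T_1)|\le r$, then $x(s_k)\in Q_k$ for all $k\ge k_0$ by Step 4. By \eqref{boot}, $|x|\le2^{-\sqrt k/2}$ on $[s_k,s_{k+1}]$. Thus $x(t)\to0$ as $t\to T$. \fin

\subsection{Global small-time stabilization of cascaded systems}

\begin{theorem}\label{th:cascade}
Let $A$ and $B$ be real analytic on $\R^d\times\R^m$. The following properties of \eqref{cascade} are equivalent:
\begin{itemize}
\item[(a)] it is locally null controllable;
\item[(b)] it satisfies (H);
\item[(c)] for every $T>0$ it has a regular global $T$-stabilizer $u$ such that, for some $C>0$,
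\begin{equation}\label{growth}
|u(t,x)|\le C|x|(\log|x|)^C\qquad\text{for all }t\in\R,\ |x|\ge3 .
\end{equation}
\end{itemize}
\end{theorem}

\pf Clearly (c) implies (a), and (a) implies (b) by Proposition~\ref{prop:necessary}. Assume (b), and take $T_1,r,u^\flat$ from Theorem~\ref{th:local} with $g=h=0$ and $\varepsilon=1$. The uncontrolled system is forward complete. By Lemma~\ref{lem:glue}, it suffices to find an entrance law satisfying \eqref{growth}.

Fix $0<\tau\le\min(T_1/5,t_0,\tau_0)$, and then $a\in(0,a_0]$ with $a^p\le\tau/3$. We define the law on $[-3\tau,2\tau]$. It is then extended by zero and translated in time so that $2\tau$ becomes $T_1$. Let $L(t):=\chi(3|t|/\tau)R(t)$, extended by zero, and let $\Xi$ now denote the transition matrix of $F+GL$ for this gain. The positive numbers $r_1,r_2,r_3,\lambda$ are chosen below.
\begin{enumerate}
\item On $[-3\tau,-2\tau]$, apply Lemma~\ref{lem:descent} without parameter to $y=e^{-F(t+3\tau)}\xi$, using \eqref{gramF}. This gives a law $w(t,\xi)$ for which every solution starting at $-3\tau$ satisfies $|\xi(-2\tau)|\le r_1$.
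\item On $[-2\tau,-\tau]$, let $w:=(1-\chi(|z|/r_2))\,\hat w_{[-2\tau,-\tau],\sigma}(t)$, with $\sigma:=\Xi(0,-\tau)^{-1}ae$.
\item On $[-\tau,\tau]$, let $w:=L(t)\xi$. For $t\in[0,a^p]$, let
\[
v:=\chi\big(|\eta-ae|/a^p\big)\,V\big(t,\eta,\Phi_\eta(t)^{-1}z\big),\qquad\eta:=\Psi(t)^{-1}\xi .
\]
Here $V$ is given by Lemma~\ref{lem:descent} for $b_\eta$ on $[0,a^p]$, with $O=\{|\eta-ae|<3a^p\}$ and radius $r_3$. That lemma applies by \eqref{gramz}. We set $v:=0$ if $\eta\notin O$.
\item On $[\tau,2\tau]$, let $w:=L_{[\tau,2\tau],\lambda}(t)\xi$.
\end{enumerate}
For $t\notin[0,a^p]$ we set $v:=0$.

This law is smooth and vanishes at $x=0$. It satisfies \eqref{growth} by Lemma~\ref{lem:descent}(i). In each stage $\xi$ and $w$ remain bounded along any forward solution. When $v=0$, the equation for $z$ is linear. On $[0,a^p]$ the vector $\eta$ is constant along solutions, so $y=\Phi_\eta^{-1}z$ is either constant or solves an equation of Lemma~\ref{lem:descent}(ii). The closed loop is therefore forward complete.

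We now choose the constants, considering all solutions which start at $-3\tau$. Let $r_1:=a^p/|\Xi(0,-2\tau)|$. On $[-2\tau,\tau]$ the pair $(\xi,w)$ is bounded independently of the solution and of $r_2,r_3,\lambda$. Choose $\lambda$ so small that $|\xi(2\tau)|\le r/2$. Then there is $C_1\ge1$, independent of the solution and of $r_2,r_3$, which bounds the transition matrices of $\dot z=A(\xi,w)z$ on $[-2\tau,2\tau]$ in both directions of time.

Let $r_3:=r/(2C_1)$, which fixes $V$. Since $|z(2\tau)|\le C_1|y(a^p)|$, it remains to choose $r_2$ so that $|y(a^p)|\le r_3$ for every solution.

If $|z(-2\tau)|\ge2C_1r_2$, then $|z|\ge2r_2$ throughout stage 2. Hence $\eta=\xi(0)=ae+\Xi(0,-2\tau)\xi(-2\tau)$, and $|\eta-ae|\le a^p$. Lemma~\ref{lem:descent}(iii) gives $|y(a^p)|\le r_3$.

Otherwise $|y(0)|\le2C_1^2r_2$. By Lemma~\ref{lem:descent}(i), $|\dot y|\le C_2|y|$ as long as $|y|\le1$, where $C_2$ does not depend on $r_2$. Gronwall's lemma gives $|y(a^p)|\le r_3$ once $r_2$ is small enough.

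In both cases $|x(2\tau)|\le r$. \fin

\section{Global small-time stabilization of the unicycle and of driftless systems}\label{sec:unicycle}

\begin{theorem}\label{th:unicycle}
For every $T>0$, the unicycle \eqref{unicycle} has a regular global $T$-stabilizer on $\R^3$ satisfying \eqref{growth}.
\end{theorem}

\pf Take $\xi=\psi$, $z=q$, $F=0$, $G=1$, $A=0$ and $B=\nn(\psi)$. Then $B_1=w_0\nn'(\psi)$ and $\det[B_0,B_1]=w_0$. So (H) holds and Theorem~\ref{th:cascade} applies. \fin

Apart from \eqref{growth}, this result does not need the cascade structure. Consider
\begin{equation}\label{driftless}
\dot x=\sum_{i=1}^mu_if_i(x),\qquad x\in\R^N,\quad N\ge2 .
\end{equation}
The Lie algebra rank condition says that the $f_i$ and their iterated brackets span $\R^N$ at every point. Under this condition we use two known facts.
\begin{itemize}
\item (Krener \cite{Krener}.) There are indices $i_1,\dots,i_N$ such that the map $(s_1,\dots,s_N)\mapsto e^{s_Nf_{i_N}}\circ\dots\circ e^{s_1f_{i_1}}(0)$ has invertible differential at some point with all $s_j>0$.
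\item (Coron \cite{C92}, \cite[Theorem 11.14]{Cbook}.) There is a $C^\infty$ time-periodic law $U$, with $U(t,0)=0$, which makes $0$ globally asymptotically stable. By periodicity this stability is uniform: solutions satisfy $|x(t)|\le\beta(|x(s)|,t-s)$ for $t\ge s$, with $\beta$ of class $\mathcal{KL}$.
\end{itemize}

\begin{theorem}\label{th:driftless}
Let $f_1,\dots,f_m$ be real analytic on $\R^N$. Then \eqref{driftless} has a regular global $T$-stabilizer for every $T>0$ if and only if the Lie algebra rank condition holds.
\end{theorem}

\pf By Nagano's theorem \cite{Nagano}, $\R^N$ is partitioned into integral manifolds of the Lie algebra, and trajectories stay in them. If every point can be steered to $0$, there is only one such manifold, so the rank is $N$ everywhere. Let us prove the converse.

\smallskip\noindent\emph{Step 1: a terminal law.} Consider the piecewise constant control given by Krener's result. The columns of the invertible differential are values of the $f_i$ along the trajectory, transported by the linearized flow. They belong to the reachable space of the linearized system, which is therefore controllable.

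As in Proposition~\ref{prop:necessary}, approximation gives a polynomial control $\bar u$ whose trajectory $\gamma$ from $0$ has a controllable linearization. Adding a small constant vector to $\bar u$, we may assume that $\gamma'(0)=\sum\bar u_i(0)f_i(0)\neq0$. By analyticity, the linearization is controllable on $[0,s]$ for every small $s>0$.

Choose an $N\times(N-1)$ matrix $E$ such that $[\gamma'(0),E]$ is invertible. Near $x=0$ introduce coordinates $(\xi,z)\in\R\times\R^{N-1}$ and controls $(w,v)\in\R\times\R^m$ by
\begin{equation}\label{chart}
x=\gamma(\xi)+Ez,\qquad u=w\,\bar u(\xi)+v .
\end{equation}
The system becomes
\[
\begin{pmatrix}\dot\xi\\ \dot z\end{pmatrix}=[\gamma'(\xi),E]^{-1}\sum_{i=1}^m\big(w\bar u_i(\xi)+v_i\big)f_i\big(\gamma(\xi)+Ez\big).
\]
The right-hand side is analytic and equals $(w,0)$ when $(z,v)=(0,0)$. Taylor's formula in $(z,v)$ puts it in the form \eqref{pert}--\eqref{rem}, with $F=0$, $G=1$ and $\Omega=(-\xi_0,\xi_0)\times\R$ for some $\xi_0>0$.

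The trajectory $(\gamma,\bar u)$ corresponds to $\xi=t$, $w=1$, $z=0$, $v=0$. In the linearization along it, any variation $\tilde u$ of the control is obtained by taking $\tilde w=0$ and $\tilde v=\tilde u-\bar u'(t)\tilde\xi$. Hence the equation $\dot{\tilde z}=A(t,1)\tilde z+B(t,1)\tilde v$ is controllable on a small interval $[0,s]$. By Lemma~\ref{lem:poly}, (H) holds.

Apply Theorem~\ref{th:local} with $\varepsilon$ small, return to $(x,u)$ by \eqref{chart}, and extend the law by zero. We get a terminal law for \eqref{driftless}, for some $T_1\in(0,T)$ and $r>0$.

\smallskip\noindent\emph{Step 2: an entrance law.} Choose $r_1>0$ with $\beta(2r_1,0)\le r$. For $k\ge1$ let $r_k:=kr_1$ and $R_k:=\beta(2r_k,0)\ge2r_k$, and choose $S_k>0$ with $\beta(R_{k+1},S_k)\le R_k$. Let $\theta_k$ be a smooth nondecreasing map from $I_k:=[T_1/(k+1),T_1/k]$ onto $[0,S_k]$, constant near both ends. Set
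\[
u^\sharp(t,x):=\big(1-\chi(|x|/r_k)\big)\,\theta_k'(t)\,U(\theta_k(t),x)\qquad(t\in I_k),
\]
and $u^\sharp:=0$ for $t\notin(0,T_1)$. This law vanishes when $t\le T_1/k$ and $|x|\le r_k$, so it is smooth.

On a subinterval of $I_k$ where $|x|\ge2r_k$, a solution is a solution for $U$ reparametrized by $\theta_k$. Considering the last visit to the ball $\{|x|\le2r_k\}$, if there is one, we get for $s\le t$ in $I_k$
\begin{equation}\label{KL}
|x(t)|\le\max\big\{R_k,\ \beta\big(|x(s)|,\theta_k(t)-\theta_k(s)\big)\big\}.
\end{equation}
A solution starting from $x^0$ at a time $s\le0$ is constant up to $T_1/k$ if $r_k\ge|x^0|$. Together with \eqref{KL}, this proves forward completeness.

For such a $k$ we have $|x(T_1/k)|\le R_k$. By \eqref{KL}, $|x(T_1/(j+1))|\le R_{j+1}$ implies $|x(T_1/j)|\le R_j$. Hence $|x(T_1)|\le R_1\le r$, and $u^\sharp$ is an entrance law. Lemma~\ref{lem:glue} concludes. \fin

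\section{Global small-time stabilization of the slider}\label{sec:slider}

\begin{theorem}\label{th:slider}
For every $T>0$, the slider \eqref{slider} has a regular global $T$-stabilizer on $\R^6$ satisfying \eqref{growth}.
\end{theorem}

\pf The slider has the form \eqref{cascade} with $\xi=(\psi,\dot\psi)$, $z=(q,\dot q)$ and
\[
F=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad G=\begin{pmatrix}0\\1\end{pmatrix},\quad A=\begin{pmatrix}0&\Id\\0&0\end{pmatrix},\quad B=\begin{pmatrix}0\\ \nn(\psi)\end{pmatrix}.
\]
The pair $(F,G)$ is controllable. Along the free rotation $\psi(t)=t$, $w=0$, we have $B_j=(-j\nn^{(j-1)}(t),\nn^{(j)}(t))$ for $j\ge1$. At $t=0$,
\[
[B_0,B_1,B_2,B_3]=\begin{pmatrix}0&-1&0&3\\0&0&-2&0\\1&0&-1&0\\0&1&0&-1\end{pmatrix},
\]
whose determinant is $4$. So (H) holds with $e=(0,1)\tr$, and Theorem~\ref{th:cascade} applies. \fin

For the slider the data of the construction are elementary:
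\[
R=0,\qquad\eta=(\psi-t\dot\psi,\dot\psi),\qquad\Phi_\eta(t)=e^{At},\qquad b_\eta(t)=\begin{pmatrix}-t\,\nn(\eta_1+t\eta_2)\\ \nn(\eta_1+t\eta_2)\end{pmatrix}.
\]
Thus the thrust is applied only while the vehicle spins freely.

The next proposition shows that the H\"older exponent cannot be $1$, that the singular set cannot be empty, and that \eqref{growth} cannot be replaced by linear growth. Its proof is the classical Osgood argument.

\begin{proposition}\label{prop:sharp}
Let $u$ be a continuous feedback law satisfying (S3) for the unicycle or the slider. Then an estimate $|u(t,x)|\le C|x|\,\big|\log|x|\big|$, uniform in $t$, holds neither for all small $x\neq0$ nor for all large $x$.
\end{proposition}

\pf For both vehicles $|\dot x|\le|x|+|u|$. If the estimate holds near $0$ or near infinity, then $\log\big|\log|x(t)|\big|$ has bounded derivative while $x(t)$ is in that region. This function tends to $+\infty$ as $|x|\to0$ and as $|x|\to+\infty$. In the first case no nonzero solution reaches $0$. In the second case the time needed to reach a fixed ball is unbounded. Both contradict (S3). \fin

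Added masses and linear friction, which \eqref{slider} neglects, can be included. With body velocities $v_1,v_2$, the usual model of an underactuated surface vessel \cite{MPN,DG} is
\begin{equation}\label{vessel}
\begin{gathered}
\dot q=v_1\nn(\psi)+v_2\nn'(\psi),\qquad\dot\psi=\omega,\qquad m_1\dot v_1=m_2v_2\omega-d_1v_1+\tau_1,\\
m_2\dot v_2=-m_1v_1\omega-d_2v_2,\qquad m_3\dot\omega=(m_1-m_2)v_1v_2-d_3\omega+\tau_2 ,
\end{gathered}
\end{equation}
where the controls are $\tau_1$ and $\tau_2$.

\begin{corollary}
For all $m_i>0$, $d_i\ge0$ and $T>0$, system \eqref{vessel} has a regular global $T$-stabilizer on $\R^6$.
\end{corollary}

\pf Take $v:=\dot v_1$ and $w:=\dot\omega$ as new controls, and $X:=q\cdot\nn(\psi)$, $Y:=q\cdot\nn'(\psi)$ as new coordinates. These smooth changes preserve (S1)--(S4). With $\mu_1:=m_1/m_2$ and $\mu_2:=d_2/m_2$,
\[
\dot X=\omega Y+v_1,\qquad\dot Y=-\omega X+v_2,\qquad\dot v_2=-\mu_1\omega v_1-\mu_2v_2,\qquad\dot v_1=v .
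\]
This is \eqref{cascade} with $\xi=(\psi,\omega)$ and $z=(X,Y,v_2,v_1)$. Along $\omega=1$, $w=0$, the matrices $A,B$ are constant and $B_j=(-A)^jB$. So (H) follows from the Hautus test, which we now check.

Let $\zeta=(\zeta_1,\zeta_2,\zeta_3,0)$ be a complex row vector with $\zeta A=s\zeta$. Then
\[
-\zeta_2=s\zeta_1,\qquad\zeta_1=s\zeta_2,\qquad\zeta_2=(s+\mu_2)\zeta_3,\qquad\zeta_1=\mu_1\zeta_3 .
\]
If $\zeta_2\ne0$, then $s^2=-1$ and $\mu_1=s(s+\mu_2)$. Taking real parts gives $\mu_1=-1$, which is false. So $\zeta_2=0$, and then $\zeta=0$. Theorem~\ref{th:cascade} applies. \fin

\section*{Conclusion}

The local small-time stabilization of the unicycle and the slider obtained in \cite{DCP} holds globally, with continuous periodic laws whose regularity is optimal in the H\"older scale. For analytic driftless systems and for the analytic cascades \eqref{cascade}, controllability is the only requirement. The price is a more complicated law. Unlike those of \cite{DCP}, it is not piecewise stationary and it uses infinitely many time intervals in each period. For general driftless systems it also relies on the asymptotic stabilizer of \cite{C92}. Robustness to measurement errors has not been studied here.

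\appendices
\section{An inequality for Gramians}

\begin{lemma}\label{lem:app}
For every integer $J\ge0$ there is $c>0$, depending only on $J$ and $\rho$, with the following property. Let $I=[t_1,t_1+\tau]$ with $0<\tau\le1$, let $b$ be a matrix function of class $C^{J+1}$ on $I$, and let $\mu>0$. If
\[
\sum_{j=0}^Jb^{(j)}(t_1)b^{(j)}(t_1)\tr\ge\mu^2\Id\qquad\text{and}\qquad\tau\max_I|b^{(J+1)}|\le c\mu,
\]
then $W_I\ge c\mu^2\tau^{2J+1}\Id$.
\end{lemma}

\pf Let $|\zeta|=1$, and let $\|\cdot\|$ be the norm of $L^2((0,1),\rho(s)ds)$. Then $\zeta\tr W_I\zeta=\tau\|\zeta\tr b(t_1+\tau\,\cdot)\|^2$. Let $P(s):=\sum_{j\le J}\zeta\tr b^{(j)}(t_1)\tau^js^j/j!$. All norms on polynomials of degree at most $J$ are equivalent. Applying this to each component of $P$ gives $\|P\|\ge c_1\mu\tau^J$. By Taylor's formula,
\[
\|\zeta\tr b(t_1+\tau\,\cdot)-P\|\le C_1\tau^{J+1}\max_I|b^{(J+1)}| .
\]
The lemma follows with $c:=\min\{c_1/(2C_1),\,c_1^2/4\}$. \fin

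\end{document}
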